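\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.05in]{geometry}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bl}{\bar{\ell}}
\newcommand{\SURE}{\mathrm{SURE}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{SURE thresholding of almost differentiable Gaussian paths and continuity of local times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider stationary Gaussian noises with spectral density comparable to
$(1+|\xi|)^{-3}w(\log(e+|\xi|))$, where $w$ is nondecreasing and doubling, which satisfy
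Berman's condition $\int_0 dt/\sigma(t)<\infty$, $\sigma^2$ being the variance of increments.
We prove that the local time is jointly continuous if and only if
$\int_0 dt/\sqrt{t\sigma(t)}<\infty$. Otherwise its essential supremum is infinite and its
essential infimum is zero on every open interval of levels visited by the path.
For Lipschitz drifts in such noises, the same test decides whether the Stein Unbiased Risk
Estimate (SURE) of soft thresholding is continuously differentiable. When the test fails,
minimizing the SURE of hard thresholding over finer and finer grids yields thresholding at
$\sqrt2$ in the limit, regardless of the drift.
\end{abstract}

\section{Introduction}

Let $X_t=u_t+Z_t$, $t\in[0,T]$, be the sum of an unknown deterministic drift $u$ and of a
centered stationary Gaussian noise $Z$ with unit variance, and let
$\sigma(t)^2=\E[(Z_t-Z_0)^2]$.

Privault and R\'eveillac \cite{PR} carried the method of Stein \cite{stein} and of Donoho and
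Johnstone \cite{DJ} over to this setting. They estimate $u$ by thresholding the path, at a level
$\lambda$ which minimizes an unbiased estimate of the $L^2([0,T])$ risk. For soft and hard
thresholding around $0$ their risk estimates are
\begin{align}
\SURE_S(\lambda)&=T+\int_0^T(|X_t|\wedge\lambda)^2dt-2\bar L_T^\lambda,\label{soft}\\
\SURE_H(\lambda)&=T+\int_0^TX_t^2\one_{\{|X_t|\le\lambda\}}dt+2\lambda\bl_T^\lambda-2\bar L_T^\lambda,\label{hard}
\end{align}
where $\bar L_T^\lambda$ is the time spent by $|X|$ in $[0,\lambda]$ and $\bl_T^\lambda$ is the
local time of $|X|$ at $\lambda$. The local time is obtained from Berman's
condition\footnote{Condition (7.4) of \cite{PR} is printed with $\sigma^2$ in place of $\sigma$.
In that form it excludes the Ornstein--Uhlenbeck noise used in \cite{PR}, as well as our
examples. We read it as the classical condition to which it refers.}
\begin{equation}\label{berman}
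\int_0\frac{dt}{\sigma(t)}<\infty .
\end{equation}
Proposition~4.3 of \cite{PR}, which supports the numerical search for the threshold, asserts
that $\SURE_S$ is continuously differentiable. This amounts to the continuity of
$\lambda\mapsto\bl_T^\lambda$.

In this paper we determine how smooth the noise can be before this property is lost.
The transition occurs among paths that just fail to be differentiable, and we consider spectral
densities $f$ such that
\begin{equation}\label{class}
f(\xi)\asymp f_w(\xi):=\frac{w(\log(e+|\xi|))}{(1+|\xi|)^3},\qquad \xi\in\R,
\end{equation}
where $w:[1,\infty)\to(0,\infty)$ is nondecreasing and doubling, i.e.\ $w(2y)\le Cw(y)$.
Under \eqref{berman} and \eqref{class} we show that everything is decided by the test
\begin{equation}\label{test}
\int_0\frac{dt}{\sqrt{t\,\sigma(t)}}<\infty .
\end{equation}
\begin{itemize}
\item If \eqref{test} holds then, for every drift, $X$ has almost surely a jointly continuous
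local time, cf.\ Proposition~\ref{cont}. Hence $\SURE_S$ is continuously differentiable and
$\SURE_H$ is continuous.
\item If \eqref{test} fails then, for every Lipschitz drift, the local time has almost surely
essential infimum $0$ and essential supremum $\infty$ on every open interval of levels visited
by the path, cf.\ Proposition~\ref{osc}. On such intervals of thresholds $\SURE_S$ is not
Lipschitz, cf.\ Proposition~\ref{softprop}.
\end{itemize}
In particular Proposition~4.3 of \cite{PR} does not hold under Berman's condition alone.
The consequence for hard thresholding is more serious. In the second case
$\SURE_H(\lambda)$ is still unbiased and square integrable for each $\lambda$, but its
minimization on finer and finer grids returns in the limit the threshold $\sqrt2$ of Mallows'
$C_p$ \cite{mallows}, whatever the signal, cf.\ Proposition~\ref{hardprop}.

The existence of square integrable local times under \eqref{berman} is due to Berman
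\cite{berman69}, see also \cite{GH}, and Lifshits \cite{lifshits} studied almost smooth
stationary processes with no local time. Sufficient conditions for joint continuity go back to
Berman's local nondeterminism \cite{berman73}. The closest earlier work is that of Cuzick and
DuPreez \cite{CD}, whose sufficient conditions on the spectral density are within logarithmic
factors of the best possible. The test \eqref{test} closes this gap in the class \eqref{class},
where we know of no earlier necessary and sufficient condition. We make no claim of necessity
for irregular spectral densities.

For L\'evy processes the corresponding theory is complete. Unbounded local times were studied
in \cite{MT}, \cite{BPT}, and the criterion for continuity is due to Barlow and Hawkes
\cite{BH}, \cite{barlow85}, \cite{barlow88}, see also \cite{MR}. A symmetric L\'evy process with
exponent of order $|\xi|\log^a|\xi|$ has local times if and only if $a>1$, and continuous ones
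if and only if $a>2$. For $\sigma(t)\asymp t\log^a(1/t)$, conditions \eqref{berman} and
\eqref{test} give the same two exponents. The proofs for L\'evy processes use the Markov
property, which is not available here.

We reveal instead the noise scale by scale, which turns the local time into a martingale.
Sufficiency rests on a moment bound for its increments, in which local nondeterminism is
organized along a tree and gains a factor $\sqrt{\log(1/t)}$ over the usual nearest neighbor
estimate. For necessity we tilt the increments exponentially and integrate over levels. This
idea is borrowed from the $L^2$ phase of Kahane's multiplicative chaos \cite{kahane}, and from
its use for thick points of planar Brownian motion, see e.g.\ \cite{jego}.

The paper is laid out as follows. Section~\ref{s2} sets up the multiscale decomposition.
Sections~\ref{s3} and \ref{s4} prove that the test is sufficient and necessary.
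Sections~\ref{s5} and \ref{s6} deal with soft and hard thresholding, and Section~\ref{s7}
contains examples. Two technical lemmas are proved in Section~\ref{app}.

\section{Multiscale decomposition of the noise}\label{s2}

In this section we construct the martingale approximation of the local time. Throughout the
paper $w$ is nondecreasing and doubling, hence of at most polynomial growth, $Z$ is measurable,
and $\Cov(Z_0,Z_t)=\int_\R e^{it\xi}f(\xi)d\xi$. We separate the two halves of \eqref{class}:
\begin{equation}\label{low}
f\ge cf_w,
\end{equation}
\begin{equation}\label{up}
f\le Cf_w.
\end{equation}
Positive constants $c,C$ may depend on $f$, $w$, $T$, $u$ and on the bounded set of levels under
consideration, and $p_s$ denotes the centered Gaussian density with variance $s^2$.
For $m\ge0$ we always write
\[
k=2^m,\qquad \varphi_m=\sqrt{k/w(k)},\qquad a_m=\sqrt{k\varphi_m}=k^{3/4}w(k)^{-1/4}.
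\]
Under \eqref{class}, splitting the spectral integral at $|\xi|=1/t$ gives
\begin{equation}\label{sigma}
\sigma(t)^2\asymp t^2\log(1/t)\,w(\log(1/t)),\qquad 0<t<1/e .
\end{equation}
Hence $Z$ has a continuous version, which we use, \eqref{berman} is equivalent to
$\sum_m\varphi_m<\infty$, and \eqref{test} is equivalent to $\sum_ma_m<\infty$, i.e.\ to
\begin{equation}\label{testw}
\int_1^\infty(yw(y))^{-1/4}dy<\infty .
\end{equation}

In the rest of this section we only assume \eqref{low}, and $u$ is any Borel function.
Fix a smooth covariance function $q$ supported in $[-1,1]$ with $q(0)=1$, for instance the
normalized autocorrelation of a smooth bump. Since $q''(0)<0$ and $|q(t)|<1$ for $t\neq0$,
\begin{equation}\label{q}
1-q(t)^2\ge c\,(1\wedge t^2),\qquad t\in\R .
\end{equation}
Let $G_j$, $j\ge1$, be independent centered stationary Gaussian processes with covariances
$c_*4^{-j}w(j)q(2^jt)$. The spectral density $\hat q$ of $q$ is $O((1+|\xi|)^{-4})$, so that the
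spectral density of $\sum_jG_j$ satisfies
\[
f_*(\xi)=c_*\sum_{j\ge1}8^{-j}w(j)\hat q(2^{-j}\xi)\le Cc_*f_w(\xi),
\]
as is seen by splitting the sum at $2^j=|\xi|$. We choose $c_*$ so small that $f_*\le f$, and we
realize the noise as
\[
Z=Z'+\sum_{j\ge1}G_j,\qquad Z'=\sum_{i\ge1}Z_i',
\]
where $Z_i'$ has spectral density $(f-f_*)\one_{\{i-1\le|\xi|<i\}}$ and all terms are
independent. Each $G_j$ and each $Z_i'$ has smooth paths.

Let $\F_m$ be generated by all the $Z'_i$ and by $G_1,\dots,G_k$, let $\E_m=\E[\,\cdot\mid\F_m]$,
and set
\[
Y_m=u+Z'+\sum_{j\le k}G_j,\qquad s_m^2=\sum_{j>k}\Var G_j(0)\asymp4^{-k}w(k).
\]
The functions
\begin{equation}\label{ellm}
\ell_m(t,x)=\int_0^tp_{s_m}(x-Y_m(r))\,dr,\qquad t\in[0,T],\quad x\in\R,
\end{equation}
form an $(\F_m)$-martingale for each $(t,x)$. They are Lipschitz in $t$ and $x$, with constants
$1/s_m$ and $T/s_m^2$. Let
\[
I_{m,i}=[i2^{-k},(i+1)2^{-k})\cap[0,T],\qquad i\in\mathbb{Z}.
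\]
The process $Y_{m+1}-Y_m$ is independent of $\F_m$, and its covariance vanishes at lags larger
than $2^{-k-1}$. We will use this in the following form.
\begin{equation}\label{indep}
\parbox{0.83\textwidth}{Given $\F_m$, the restrictions of $Y_{m+1}$ to sets $\bigcup_{i\in J}I_{m,i}$
are independent whenever the index sets $J$ are at mutual distance at least $2$.}
\end{equation}

The next lemma is proved in the appendix.

\begin{lemma}\label{mom}
Let $I\subset[0,T]$ be an interval of length at most $2^{-k}$, let $x\in\R$, and let
$W=\int_Ip_{s_{m+1}}(x-Y_{m+1}(t))dt$. There is a constant $C$, independent of $m,n,x,I$, such
that
\begin{equation}\label{mombound}
\E_m[W^n]\le n!\,(C\varphi_m)^{n-1}\,\E_m[W],\quad n\ge1,\qquad \E_m[W]\le C\varphi_m/\sqrt k .
\end{equation}
\end{lemma}

By convexity, \eqref{mombound} remains true for a sum of boundedly many such variables, with a
larger constant.

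\begin{lemma}\label{exist}
Assume \eqref{low} and $\sum_m\varphi_m<\infty$. Then for each $x$, $\ell_m(T,x)$ converges almost
surely and in $L^2(\Omega)$ to $\ell_T^x:=\limsup_m\ell_m(T,x)$. The map $x\mapsto\ell_T^x$ is
bounded and continuous in $L^2(\Omega)$, and it is almost surely a density of the occupation
measure of $X$ on $[0,T]$.
\end{lemma}

\begin{proof}
By \eqref{indep} and Lemma~\ref{mom}, the conditional variance of $\ell_{m+1}(T,x)$ given $\F_m$
is at most $C\varphi_m\ell_m(T,x)$, while $\E[\ell_m(T,x)]=\E[\ell_0(T,x)]\le T/s_0$. The
martingale therefore converges in $L^2(\Omega)$, uniformly in $x$, which gives the continuity.
For $h$ continuous with compact support,
\begin{equation}\label{ident}
\int_\R h(x)\ell_m(t,x)dx=\int_0^t(h*p_{s_m})(Y_m(r))dr\longrightarrow\int_0^th(X_r)dr
\end{equation}
in probability, since $\E[(X_r-Y_m(r))^2]=s_m^2\to0$. We conclude using a countable family of
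functions $h$.
\end{proof}

The local time of $|X|$ is then $\bl_T^x=\ell_T^x+\ell_T^{-x}$, $x\geq0$.

\section{Continuity of the local time}\label{s3}

Sufficiency of the test only requires a lower bound on the spectral density.

\begin{prop}\label{cont}
Assume \eqref{low} and \eqref{testw}, and let $u$ be a Borel function. Then $X$ has almost surely
a local time $\ell_t^x$ which is jointly continuous on $[0,T]\times\R$. Moreover, for every $K>0$,
almost surely as $\delta\to0$,
\[
\sup_{t\le T}\ \sup_{\substack{|x|,|x'|\le K\\|x-x'|\le\delta}}|\ell_t^x-\ell_t^{x'}|
=O\Big(\int_{\log(1/\delta)}^\infty(yw(y))^{-1/4}dy\Big).
\]
\end{prop}

\begin{proof}
Fix $(t,x)$ and write $\ell_{m+1}(t,x)=\sum_iW_i$, where $W_i$ is the contribution of
$I_{m,i}\cap[0,t]$. For $|\theta|\le c/\varphi_m$, Lemma~\ref{mom} yields
\[
\log\E_m\big[e^{\theta(W_i-\E_mW_i)}\big]\le\sum_{n\ge2}\frac{|\theta|^n}{n!}\E_m[W_i^n]
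\le C\theta^2\varphi_m\E_m[W_i].
\]
By \eqref{indep}, Chernoff's bound applies separately to even and to odd indices, hence for $y>0$,
\[
\P\Big(|\ell_{m+1}(t,x)-\ell_m(t,x)|>C\sqrt{y\varphi_m\ell_m(t,x)}+Cy\varphi_m\Big)\le4e^{-y}.
\]
We apply this with $y=10k$ on a grid of mesh $2^{-5k}$ in $[0,T]\times[-K,K]$. The grid has
$O(2^{10k})$ points, and $\ell_m$, $\ell_{m+1}$ vary by $O(2^{-k})$ on each cell. Let
$\|\cdot\|$ be the supremum norm on this rectangle and $S_m=1+\|\ell_m\|$. By the
Borel--Cantelli lemma, almost surely for all large $m$,
\[
\|\ell_{m+1}-\ell_m\|\le C\big(a_m\sqrt{S_m}+a_m^2+2^{-k}\big)\le Ca_mS_m ,
\]
since $a_m$ is bounded and $2^{-k}\le Ca_m$. As $\sum_ma_m<\infty$, the sequence $S_m$ is bounded
and $\ell_m$ converges uniformly, at the rate $O(\sum_{i\ge m}a_i)$. By \eqref{ident}, applied
for rational $t$, the continuous limit is the local time.

Finally, choose $m$ such that $2^{-6k}<\delta\le2^{-3k}$. Then
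$|\ell_m(t,x)-\ell_m(t,x')|\le T\delta/s_m^2\le Ca_m$ for $|x-x'|\le\delta$, and
$\sum_{i\ge m}a_i$ is comparable to the stated integral because $w$ is doubling.
\end{proof}

\section{Oscillation of the local time}\label{s4}

In this section we prove the converse.

\begin{prop}\label{osc}
Assume \eqref{berman} and \eqref{class}, suppose that \eqref{test} fails, and let $u$ be
Lipschitz. Then almost surely, for every nonempty open interval $\Lambda\subset(0,\infty)$,
\[
\essinf_{x\in\Lambda}\bl_T^x=0,\qquad\text{and}\qquad
\esssup_{x\in\Lambda}\bl_T^x=\infty\quad\text{if $|X|$ visits $\Lambda$ during $[0,T]$.}
\]
The same holds for $\ell_T^x$, $X$ and the nonempty open intervals of $\R$.
\end{prop}

We keep these hypotheses until the end of the proof. The plan is to build a density on the pairs
$(\omega,x)$ which multiplies the mean local time by a fixed factor, larger or smaller than one,
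while its integral in $x$ stays bounded in $L^2(\Omega)$. Applied near the supremum or the
infimum, this will give a contradiction.

For $x>0$ we write $\bl=\bl_T^x$, $\bl_m=\ell_m(T,x)+\ell_m(T,-x)=\E_m[\bl]$, and
\[
W_{m,i}=\int_{I_{m,i}}\big(p_{s_{m+1}}(x-Y_{m+1}(t))+p_{s_{m+1}}(x+Y_{m+1}(t))\big)dt,
\qquad \mu_{m,i}=\E_m[W_{m,i}],
\]
showing the dependence on $x$ only when needed. Thus $\sum_iW_{m,i}=\bl_{m+1}$ and
$\sum_i\mu_{m,i}=\bl_m$. Let
\[
R_m=\frac1{\varphi_m}\sum_{i\text{ even}}\E_m[W_{m,i}^2],
\]
so that $R_m\le C\bl_m$ by Lemma~\ref{mom}. The next lemma describes one step of tilting and is
proved in the appendix.

\begin{lemma}\label{tilt}
There are $\tau_0\in(0,1]$ and $C,C_0>0$ such that the following holds. Let
$0\le\tau\le\tau_0$, $\varepsilon=\pm1$, $\theta=\varepsilon\tau/\varphi_m$, and
\begin{equation}\label{D}
D=\prod_{i\text{ \rm even}}\frac{e^{\theta W_{m,i}}}{\E_m[e^{\theta W_{m,i}}]}.
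\end{equation}
Then $\E_m[D]=1$ and:
\begin{enumerate}
\item[(a)] if $0\le H_i\le W_{m,i}$ and $H_i$ is a function of the restriction of $Y_{m+1}$ to
$I_{m,i}$, then $\big|\E_m[(D-1)\sum_iH_i]\big|\le C\tau\bl_m$;
\item[(b)] $\varepsilon\,\E_m[(D-1)\bl_{m+1}]\ge\tau R_m-C\tau(\tau+k^{-1/2})\bl_m$;
\item[(c)] $\E_m[D\bl_{m+1}^2]\le(1+C\tau)\bl_m^2+C\varphi_m\bl_m$;
\item[(d)] $\E_m[D(x)D(x')]\le\exp\big(C_0\tau^2\varphi_m^{-1}\sum_i\sqrt{\mu_{m,i}(x)\mu_{m,i}(x')}\big)$
for all $x,x'>0$.
\end{enumerate}
\end{lemma}

Next we show that the bound $R_m\le C\bl_m$ is sharp on average. Let $\G_j\subset\F_j$ be
generated by $Z'_1,\dots,Z'_j$ and $G_1,\dots,G_{2^j}$. Together these $\sigma$-algebras
generate all the variables under consideration.

\begin{lemma}\label{var}
There is $c_0>0$ such that for all $j\ge0$ and $x>0$, almost surely,
\[
\liminf_{m\to\infty}\E[R_m\mid\G_j]\ge c_0\,\E[\bl\mid\G_j].
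\]
\end{lemma}

\begin{proof}
We work conditionally on $\G_j$. Then $X$ is the sum of a Lipschitz function $g$ and of a
centered stationary process with some variance $v>0$, and
\[
\E[\bl\mid\G_j]=\int_0^T\big(p_{\sqrt v}(x-g(t))+p_{\sqrt v}(x+g(t))\big)dt .
\]
Let $m>j$, and let $t,t'\in[0,T]$ with $r=|t-t'|\in[2^{-2k},2^{-k-1}]$. The expectation of
$p_{s_{m+1}}(x-Y_{m+1}(t))\,p_{s_{m+1}}(x-Y_{m+1}(t'))$ is the density at $(x,x)$ of
\[
(V,V')=\big(Y_{m+1}(t)+s_{m+1}N,\ Y_{m+1}(t')+s_{m+1}N'\big),
\]
where $N,N'$ are independent standard normal variables. Both coordinates have variance $v$, so
$V-V'$ and $V+V'$ are independent. With $d^2=\Var(V-V')$, the density equals
\begin{equation}\label{pair}
p_d\big(g(t)-g(t')\big)\;p_{\sqrt{v-d^2/4}}\Big(x-\frac{g(t)+g(t')}2\Big).
\end{equation}
The contribution of $G_k$ together with \eqref{q}, and \eqref{sigma}, give
\[
c\,r^2w(k)\le d^2\le\sigma(r)^2+2s_{m+1}^2\le Cr^2kw(k).
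\]
Since $\varphi_m\to0$ we have $w(k)\to\infty$. Hence $|g(t)-g(t')|\le d$ for all large $m$,
uniformly in $t,t'$, and the first factor in \eqref{pair} is at least $c/(r\sqrt{kw(k)})$.
The second one is at least $p_{\sqrt v}(x-g(t))/2$ for all large $m$, uniformly in $t,t'$.
Here $c$ does not depend on $j$ or $g$, and the same bounds hold at the level $-x$.

If $I_{m,i}$ has full length and $t\in I_{m,i}$, every $r\in[2^{-2k},2^{-k-1})$ is attained by
some $t'\in I_{m,i}$, and
\[
\int_{2^{-2k}}^{2^{-k-1}}\frac{dr}{r\sqrt{kw(k)}}\ge c\,\varphi_m .
\]
Dropping the nonnegative cross terms between the levels $x$ and $-x$, we get
\[
\E[W_{m,i}^2\mid\G_j]\ge c\,\varphi_m\int_{I_{m,i}}\big(p_{\sqrt v}(x-g(t))+p_{\sqrt v}(x+g(t))\big)dt .
\]
The integrand is continuous, so the sum of these integrals over the full intervals with even
index converges to $\E[\bl\mid\G_j]/2$.
\end{proof}

\begin{lemma}\label{chaos}
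Let $\Lambda\subset(0,\infty)$ be a bounded interval. There are $c_1\in(0,1)$ and $C_1>0$ with
the following property. Let $j\ge0$, $A\in\G_j\otimes\mathcal B(\Lambda)$, $\varepsilon=\pm1$,
and write $\langle F\rangle=\E\int_\Lambda\one_AF\,dx$. There is a measurable function $M\ge0$ on
$\Omega\times\Lambda$ such that $\langle M\rangle=\langle1\rangle$,
\begin{equation}\label{L2}
\E\Big[\Big(\int_\Lambda M\,dx\Big)^2\Big]\le C_1,\qquad \E\int_\Lambda M\bl^2dx\le C_1,
\end{equation}
and
\begin{equation}\label{gain}
\varepsilon\,\langle(M-1)\bl\rangle\ge c_1\langle\bl\rangle .
\end{equation}
\end{lemma}

\begin{proof}
If $\langle\bl\rangle=0$ we take $M=1$. Otherwise let $0<\tau\le\tau_0$, $K\ge1$ and $n\ge j$ be
parameters. The constants below do not depend on $\tau,K,n,j,A$.

\smallskip\noindent\emph{Construction.} Since $\sum_ma_m=\infty$, we can choose numbers $\tau_m$,
$m\ge0$, vanishing for $m<n$ and for all large $m$, such that
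\begin{equation}\label{taum}
0\le\tau_m\le\frac{a_m}{4\sqrt{C_0K}},\qquad\sum_m\tau_m=\tau .
\end{equation}
Let $O_m\in\F_m$ be the event that $Y_m$ oscillates by at most $2^{-k/2}$ on every $I_{m,i}$.
The increments of $Y_m-u$ have variance at most $\sigma^2$. By \eqref{sigma} and Kolmogorov's
criterion, the H\"older norms of order $3/4$ of the $Y_m$ have bounded expectations, hence
$\P(O_m^c)\to0$.

On $O_m\cap\{\bl_m\le K\}$ let $D_m$ be given by \eqref{D} with $\tau_m$ in place of $\tau$, and
let $D_m=1$ elsewhere. Set $M_m=\prod_{l<m}D_l$ and $M=\prod_lD_l$. For each $x$, $(M_m)$ is a
martingale with $M_n=1$. Since $A\in\F_n\otimes\mathcal B(\Lambda)$, we have
$\langle M\rangle=\langle1\rangle$.

\smallskip\noindent\emph{Second moments.} By Lemma~\ref{tilt}(c),
\[
1+\E[M_{m+1}\bl_{m+1}^2]\le(1+C\tau_m+C\varphi_m)\big(1+\E[M_m\bl_m^2]\big).
\]
Since $\bl_0\le C$ and $\sum_m\varphi_m<\infty$, we obtain
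\begin{equation}\label{Ml2}
\sup_{m,x}\E[M_m\bl_m^2]\le C,
\end{equation}
and the second bound in \eqref{L2} follows from Fatou's lemma.

Let now $x\ne x'$ in $\Lambda$. The conditional expectation $\E_m[D_m(x)D_m(x')]$ equals $1$
unless $O_m$ occurs and $\bl_m(x),\bl_m(x')\le K$. In that case Lemma~\ref{tilt}(d), the
Cauchy--Schwarz inequality and \eqref{taum} bound it by
\[
\exp(C_0K\tau_m^2/\varphi_m)\le e^{k/16}.
\]
If in addition $|x-x'|\ge4\cdot2^{-k/2}$, then for each $i$ one of $x,x'$ is at distance at least
$2^{-k/2}$ from the range of $|Y_m|$ on $I_{m,i}$. Therefore
\[
\frac1{\varphi_m}\sum_i\sqrt{\mu_{m,i}(x)\mu_{m,i}(x')}
\le\frac{C}{\varphi_ms_m}\exp\Big(-\frac{2^{-k}}{4s_m^2}\Big),
\]
which is summable in $m$ because $s_m^2\asymp4^{-k}w(k)$. The values of $k=2^m$ for which
$|x-x'|<4\cdot2^{-k/2}$, if there are any, add up to at most $4\log_2(4/|x-x'|)$.
Successive conditioning then gives
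\[
\E[M(x)M(x')]\le C|x-x'|^{-1/2}.
\]
This proves the first bound in \eqref{L2}, and by Jensen's inequality the same bound holds for
every $M_m$.

\smallskip\noindent\emph{Change of the mean.} Let $m\ge n$. Lemma~\ref{tilt}(a) with
$H_i=W_{m,i}$ shows by induction that
\begin{equation}\label{first}
\langle M_m\bl_m\rangle\le e^{C\tau}\langle\bl_n\rangle\le C\langle\bl\rangle .
\end{equation}
For $n\le l<m$ we can write $\E_{l+1}[R_m]=\sum_iH_i$, where
\[
H_i=\frac1{\varphi_m}\sum_{i'\text{ even},\ I_{m,i'}\subset I_{l,i}}\E_{l+1}[W_{m,i'}^2].
\]
The variable $H_i$ is a function of the restriction of $Y_{l+1}$ to $I_{l,i}$, and
$0\le H_i\le CW_{l,i}$ by Lemma~\ref{mom}. Hence Lemma~\ref{tilt}(a) and \eqref{first} give
\begin{equation}\label{Rm}
\langle M_mR_m\rangle-\langle R_m\rangle
=\sum_{l=n}^{m-1}\big\langle M_l(D_l-1)\E_{l+1}[R_m]\big\rangle\ge-C\tau\langle\bl\rangle .
\end{equation}
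On the set where the tilt is switched off we use $R_m\le C\bl_m$, \eqref{Ml2} and the
Cauchy--Schwarz inequality:
\begin{equation}\label{off}
\big\langle M_mR_m\one_{O_m^c\cup\{\bl_m>K\}}\big\rangle
\le\frac CK+C\Big(\E\Big[\one_{O_m^c}\int_\Lambda M_mdx\Big]\Big)^{1/2}
\le\frac CK+C\,\P(O_m^c)^{1/4}.
\end{equation}
Combining Lemma~\ref{tilt}(b) with \eqref{first}, \eqref{Rm} and \eqref{off}, we find
\begin{align*}
\varepsilon\langle(M-1)\bl\rangle
&=\sum_{m\ge n}\varepsilon\big\langle M_m(D_m-1)\bl_{m+1}\big\rangle\\
&\ge\sum_{m\ge n}\tau_m\Big(\langle R_m\rangle-C(\tau+2^{-n/2})\langle\bl\rangle-\frac CK-C\,\P(O_m^c)^{1/4}\Big).
\end{align*}
By Lemma~\ref{var} and Fatou's lemma, $\liminf_m\langle R_m\rangle\ge c_0\langle\bl\rangle$.
As $n\to\infty$, the lower limit of the last expression is thus at least
\[
\tau\big((c_0-C\tau)\langle\bl\rangle-C/K\big).
\]
Fix $\tau$ so small that $C\tau\le c_0/2$ and $c_1:=c_0\tau/4<1$. Then \eqref{gain} holds if we
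take first $K$, and then $n$, large enough.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{osc}]
Fix a bounded open interval $\Lambda\subset(0,\infty)$ and let $\pi=\P\otimes dx$ on
$\Omega\times\Lambda$. Given an event $E$ and a measurable set $A\subset E\times\Lambda$, there
exist $E_j\in\G_j$ and $A_j\in\G_j\otimes\mathcal B(\Lambda)$ with $A_j\subset E_j\times\Lambda$,
$\P(E_j\triangle E)\to0$ and $\pi(A_j\triangle A)\to0$. Let $M^{(j)}$ be the function given by
Lemma~\ref{chaos} for $A_j$ and either sign. By \eqref{L2} and the Cauchy--Schwarz inequality,
\begin{equation}\label{negl}
\int_{(E_j\setminus E)\times\Lambda}M^{(j)}(1+\bl)\,d\pi\le C\,\P(E_j\setminus E)^{1/4}\longrightarrow0 .
\end{equation}

Let $S=\esssup_\Lambda\bl$ and suppose that $\P(0<S<\infty)>0$. For some $\kappa>0$ the event
$E=\{\kappa/(1+c_1)<S\le\kappa\}$ has positive probability, and then
\[
A=(E\times\Lambda)\cap\{\bl>\kappa/(1+c_1)\}
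\]
has positive measure. Take $\varepsilon=1$. As $\bl\le\kappa$ almost everywhere on
$E\times\Lambda$, \eqref{gain} and \eqref{negl} yield
\[
(1+c_1)\int_{A_j}\bl\,d\pi\le\int_{A_j}M^{(j)}\bl\,d\pi\le\kappa\,\pi(A_j)+o(1).
\]
In the limit $(1+c_1)\int_A\bl\,d\pi\le\kappa\pi(A)$, which contradicts the definition of $A$.
Hence $S\in\{0,\infty\}$ almost surely.

Next let $S'=\essinf_\Lambda\bl$, which is finite, and suppose that $\P(S'>0)>0$. Choose
$\kappa>0$ such that $E=\{\kappa\le S'<\kappa/(1-c_1)\}$ has positive probability, and let
$A=(E\times\Lambda)\cap\{\bl<\kappa/(1-c_1)\}$. With $\varepsilon=-1$ we get
\[
(1-c_1)\int_{A_j}\bl\,d\pi\ge\int_{A_j}M^{(j)}\bl\,d\pi\ge\kappa\,\pi(A_j)-o(1),
\]
which again leads to a contradiction. Hence $S'=0$ almost surely.

These conclusions hold simultaneously for all intervals with rational endpoints. Since $X$ is
continuous, $|X|$ spends a positive time in every open interval that it visits, and the first
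assertion follows.

For $\ell_T^x$, the claim on the infimum follows from $\ell_T^x\le\bl_T^{|x|}$. If $X$ visits an
open interval $\Lambda\subset\R$, there is a time interval with rational endpoints on which $X$
stays in $\Lambda$ and has a constant nonzero sign. On this time interval the local times of $X$
and $|X|$ agree up to a reflection, and by stationarity the first assertion applies to it.
\end{proof}

Propositions~\ref{cont} and \ref{osc} show that under \eqref{berman} and \eqref{class} the noise
has a continuous local time if and only if \eqref{test} holds. If continuity is required for all
drifts, then \eqref{berman} need not be assumed.

\begin{prop}\label{alldrifts}
Assume \eqref{up} and suppose that \eqref{testw} fails. Then there is a continuous drift $u$ for
which, almost surely, the occupation measure of $X$ has no bounded density.
\end{prop}

\begin{proof}
Replacing $w(y)$ by $w(y)\vee y^2$ replaces $a_m$ by $a_m\wedge k^{1/4}$. This preserves the
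hypotheses and ensures that $\sum_m\varphi_m<\infty$. Let $Z''$ be a continuous stationary
Gaussian process, independent of $Z$, with spectral density $Cf_w-f\ge0$.
Proposition~\ref{osc} applies to a multiple of $Z+Z''$, so by Fubini's theorem almost every path
of $Z''$ is a suitable drift.
\end{proof}

\section{Soft threshold}\label{s5}

We now return to the risk estimates of \cite{PR}. Let $\SURE_S(\alpha,\lambda)$ denote
\eqref{soft} with $X-\alpha$ in place of $X$, which corresponds to thresholding around the
level $\alpha\in\R$.

\begin{prop}\label{softprop}
\begin{enumerate}
\item[(i)] Under the hypotheses of Proposition~\ref{cont}, the function
$(\alpha,\lambda)\mapsto\SURE_S(\alpha,\lambda)$ is almost surely continuously differentiable on
$\R\times(0,\infty)$.
\item[(ii)] Under the hypotheses of Proposition~\ref{osc}, almost surely,
$\lambda\mapsto\SURE_S(\lambda)$ is not Lipschitz on any open interval of $(0,\infty)$ visited
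by $|X|$.
\end{enumerate}
\end{prop}

\begin{proof}
In both cases
\[
\SURE_S(\alpha,\lambda)=T+\int_0^T(|X_t-\alpha|\wedge\lambda)^2dt-2\int_{\alpha-\lambda}^{\alpha+\lambda}\ell_T^xdx .
\]
The first integral is continuously differentiable by dominated convergence, because the
occupation measure has no atoms. In case (i) so is the second one. In case (ii), for $\alpha=0$,
the second one is absolutely continuous in $\lambda$ with derivative $\bl_T^\lambda$, which is
essentially unbounded on every open interval visited by $|X|$.
\end{proof}

\section{Hard threshold}\label{s6}

By the occupation time formula, \eqref{hard} can be written as
\begin{equation}\label{split}
\SURE_H(\lambda)=N(\lambda)+2\lambda\bl_T^\lambda,\qquad
N(\lambda)=T+\int_0^\lambda(x^2-2)\,\bl_T^x\,dx .
\end{equation}
Here $N$ is the biased criterion obtained by ignoring the jumps of the threshold function, and it
is minimal at $\sqrt2$ for every path. All the information on the best threshold is therefore
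carried by the local time term. Under the hypotheses of Proposition~\ref{cont} this term is
continuous.

Under those of Proposition~\ref{osc}, Lemma~\ref{exist} shows that it is square integrable, with
$\E[\ell_T^x]=\int_0^Tp_1(x-u_t)dt$, so that $\SURE_H(\lambda)$ is unbiased for each $\lambda$ by
one-dimensional integration by parts. However, minimization removes this term entirely.

\begin{prop}\label{hardprop}
Assume the hypotheses of Proposition~\ref{osc} and let $\lambda_{\max}>\sqrt2$. Let
$\Lambda_1\subset\Lambda_2\subset\cdots$ be deterministic finite grids whose union is dense in
$[0,\lambda_{\max}]$, and let $\lambda_n$ minimize $\SURE_H$ on $\Lambda_n$. Then almost surely
\[
X\one_{\{|X|>\lambda_n\}}\longrightarrow X\one_{\{|X|>\sqrt2\}}\qquad\text{in }L^2([0,T]),
\]
and $\lambda_n\to\sqrt2$ on the event $\{\min_{[0,T]}|X|<\sqrt2<\max_{[0,T]}|X|\}$.
\end{prop}

\begin{proof}
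Let $Q=\bigcup_n\Lambda_n$ and let $\Lambda\subset(0,\lambda_{\max})$ be an open interval.
By the $L^2(\Omega)$-continuity in Lemma~\ref{exist}, for each $x\in\Lambda$ the variable
$\bl_T^x$ is an almost sure limit of variables $\bl_T^\lambda$ with $\lambda\in Q\cap\Lambda$.
Fubini's theorem and Proposition~\ref{osc} then give
\[
\inf_{\lambda\in Q\cap\Lambda}\bl_T^\lambda\le\essinf_{x\in\Lambda}\bl_T^x=0\qquad\text{a.s.}
\]
Letting $\Lambda$ shrink to $\sqrt2$ and using the continuity of $N$, we see that
$\SURE_H(\lambda_n)$ decreases to $N(\sqrt2)$. Denoting by $J_n$ the interval between $\lambda_n$
and $\sqrt2$, we get
\[
\int_{J_n}|x^2-2|\,\bl_T^x\,dx=N(\lambda_n)-N(\sqrt2)\le\SURE_H(\lambda_n)-N(\sqrt2)\longrightarrow0 .
\]
The occupation measure has no atom at $\sqrt2$, so the time spent by $|X|$ in $J_n$ tends to $0$.
This proves the first claim. On the stated event, $|X|$ spends a positive time in every one-sided
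neighborhood of $\sqrt2$, which proves the second one.
\end{proof}

\section{Examples}\label{s7}

\subsubsection*{Logarithmic scale}

For $\beta>1$ consider the covariance function
\[
\gamma_\beta(t)=c_\beta\sum_{j\ge1}j^\beta4^{-j}\exp(-4^jt^2),\qquad\gamma_\beta(0)=1 .
\]
It is strictly positive and $O(e^{-4t^2})$. Its spectral density is a multiple of
$\sum_jj^\beta8^{-j}\exp(-4^{-j-1}\xi^2)$, which satisfies \eqref{class} with $w(y)=y^\beta$.
Berman's condition holds for all $\beta>1$, while \eqref{test} holds if and only if $\beta>3$.

For $\beta>3$ the local time has modulus of continuity $O((\log(1/\delta))^{-(\beta-3)/4})$ in
the level. For $1<\beta\le3$ it is unbounded, and Propositions~\ref{softprop}(ii) and
\ref{hardprop} apply. At the boundary, for $w(y)=y^3\log^b(e+y)$ with $b\ge0$, the local time is
continuous if and only if $b>4$. Rougher noises such as the Ornstein--Uhlenbeck process satisfy
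\eqref{low} with $w(y)=y^4$, and are covered by Proposition~\ref{cont}.

\subsubsection*{Pure noise}

Take $1<\beta\le3$, $u=0$ and $T>e$, and search for the hard threshold in the range
$[0,\sqrt{2\log T}]$ proposed in \cite{PR}. By Proposition~\ref{hardprop} and dominated
convergence, as the grid is refined with $T$ fixed the risk of the selected estimator tends to
\[
T\,\E\big[Z_0^2\one_{\{|Z_0|>\sqrt2\}}\big]\approx0.57\,T .
\]
The largest threshold in the same range has risk $O(\sqrt{\log T})$.

\section{Appendix}\label{app}

In this section we prove Lemmas~\ref{mom} and \ref{tilt}.

\subsubsection*{Moments of the local time}

\begin{proof}[Proof of Lemma~\ref{mom}]
We work conditionally on $\F_m$. First,
\[
\E_m[W]=\int_Ip_{s_m}(x-Y_m(t))dt\le2^{-k}/s_m\le Cw(k)^{-1/2}=C\varphi_m/\sqrt k .
\]
Let $n\ge2$. For $t_1<\dots<t_n$ in $I$ let $V_i=Y_{m+1}(t_i)+s_{m+1}N_i$, where the $N_i$ are
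independent standard normal variables. Then
\begin{equation}\label{mn}
\E_m[W^n]=n!\int_{t_1<\dots<t_n}p_{t_1,\dots,t_n}(x,\dots,x)\,dt_1\cdots dt_n,
\end{equation}
where $p_{t_1,\dots,t_n}$ is the density of $(V_1,\dots,V_n)$.

The gaps $g_i=t_{i+1}-t_i$, $1\le i<n$, are distinct outside a null set. Let $\rho_i$ be the
smaller of the lengths of the nearest longer gap to the left of $g_i$ and of the nearest longer
gap to its right, a missing gap being counted as $2^{-k}$. Then $g_i\le\rho_i\le2^{-k}$.

We reveal $V_1$ first, and then the $V_{i+1}$ in the order of decreasing $g_i$. When $V_{i+1}$ is
revealed, the earlier times are $t_1$ and the right endpoints of the gaps longer than $g_i$.
Let $t_*$ be the nearest of them to the left of $t_{i+1}$. Then $t_{i+1}-t_*\ge g_i$, and all the
other earlier times are at distance at least $\rho_i$ from both $t_*$ and $t_{i+1}$.

Let $v_i$ be the conditional variance of $V_{i+1}$ at this stage. It can only decrease if we
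reveal separately the earlier $N$'s and the values of each $G_j$, $k<j\le2k$, at the earlier
times. If $2^{-j}\le\rho_i$, the pair $(G_j(t_*),G_j(t_{i+1}))$ is independent of the other
revealed values of $G_j$. Hence by \eqref{q},
\[
v_i\ge s_{m+1}^2+c\,w(k)\sum_{k<j\le2k,\ 2^{-j}\le\rho_i}(4^{-j}\wedge g_i^2).
\]
If $g_i\ge2^{-2k}$, at least $c(1+\log(\rho_i/g_i))$ indices in this sum satisfy
$2^{-j}\ge g_i/2$. Otherwise we keep only the term $s_{m+1}^2\ge c\,4^{-2k}w(k)$.
Thus $v_i^{-1/2}\le h(g_i,\rho_i)$, where
\[
h(g,\rho)=\frac C{\sqrt{w(k)}}
\begin{cases}
g^{-1}(1+\log(\rho/g))^{-1/2},&2^{-2k}\le g\le\rho,\\
2^{2k},&0<g<2^{-2k}.
\end{cases}
\]
The change of variable $y=\log(\rho/g)$ shows that
\begin{equation}\label{hint}
\sup_{\rho\le2^{-k}}\int_0^\rho h(g,\rho)\,dg
\le\frac C{\sqrt{w(k)}}\Big(1+\int_0^k\frac{dy}{\sqrt{1+y}}\Big)\le C\varphi_m .
\end{equation}
Bounding each conditional density by its maximum, we obtain
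\[
p_{t_1,\dots,t_n}(x,\dots,x)\le p_{s_m}(x-Y_m(t_1))\prod_{i=1}^{n-1}h(g_i,\rho_i).
\]

To integrate this bound, consider the Cartesian tree \cite{vuillemin} of the gaps. Its root is
the longest gap, and its left and right subtrees are built in the same way from the gaps on
either side. Then $\rho_i$ is the length of the parent of $g_i$, and equals $2^{-k}$ at the root.
The shape of this binary tree determines the index of the parent of each gap, and there are at
most $4^{n-1}$ shapes. For each shape we integrate the gaps from the leaves to the root, using
\eqref{hint} at each step, and then we integrate $t_1$ over $I$. By \eqref{mn},
$\E_m[W^n]\le n!\,(4C\varphi_m)^{n-1}\E_m[W]$.
\end{proof}

\subsubsection*{Exponential tilting}

\begin{proof}[Proof of Lemma~\ref{tilt}]
We drop the index $m$ from $W_{m,i}$, $\mu_{m,i}$ and $\varphi_m$. The factors of $D$ are
conditionally independent by \eqref{indep}, so $\E_m[D]=1$. Let
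\[
U_i=W_{i-1}+W_i+W_{i+1},\qquad\nu_i=\E_m[U_i]\le C\varphi/\sqrt k,\qquad\sum_i\nu_i=3\bl_m .
\]
If $\tau_0$ is small enough, expanding the exponential and using Lemma~\ref{mom} gives
\begin{equation}\label{expm}
\E_m\big[U_i^ne^{2|\theta|U_i}\big]\le C\varphi^{n-1}\nu_i,\qquad n=1,2,3,
\end{equation}
and the same bound holds with $W_i,\mu_i$ in place of $U_i,\nu_i$.

Let $U_i'\le U_i$ be the sum of those of $W_{i-1},W_i,W_{i+1}$ that have an even index, and let
$D^{(i)}=e^{\theta U_i'}/\E_m[e^{\theta U_i'}]$ be the product of the corresponding factors of
$D$. By \eqref{indep}, $\E_m[DH]=\E_m[D^{(i)}H]$ for every nonnegative function $H$ of the
restriction of $Y_{m+1}$ to $I_{m,i}$. We have $|\theta|\nu_i\le C\tau$, and by \eqref{expm},
\[
\E_m[e^{\theta U_i'}]=1+\theta\,\E_m[U_i']+O(\tau^2).
\]
This quantity is bounded below by Jensen's inequality. Taylor's formula then yields
\begin{align}
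|D^{(i)}-1|&\le C(|\theta|U_i+\tau)e^{|\theta|U_i},\label{T1}\\
|D^{(i)}-1-\theta(U_i'-\E_m[U_i'])|&\le C(\theta^2U_i^2+\tau^2)e^{|\theta|U_i}.\label{T2}
\end{align}

(a) By \eqref{expm} and \eqref{T1}, $|\E_m[(D-1)H_i]|\le C\tau\nu_i$, and we sum over $i$.

(b) By \eqref{expm} and \eqref{T2},
\[
\varepsilon\,\E_m[(D-1)W_i]\ge\frac\tau\varphi\Cov(W_i,U_i'\mid\F_m)-C\tau^2\nu_i .
\]
Since all the $W$'s are nonnegative, the covariance is at least
$\one_{\{i\text{ even}\}}\E_m[W_i^2]-\mu_i\nu_i$. We sum over $i$, using
$\nu_i\le C\varphi/\sqrt k$.

(c) Under the conditional law with density $D$, \eqref{indep} shows that $W_i$ and $W_{i'}$ are
independent when $|i-i'|\ge4$. The variance of $\bl_{m+1}$ under this law is therefore at most
\[
7\sum_i\E_m[D^{(i)}W_i^2]\le C\varphi\,\bl_m,
\]
by \eqref{expm}. Its mean is at most $(1+C\tau)\bl_m$ by (a).

(d) For even $i$, the factor $D^{(i)}(x)$ has conditional mean $1$, and its conditional variance
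is at most
\[
C\,\E_m\big[(e^{\theta W_i}-1)^2\big]\le C\theta^2\,\E_m\big[W_i^2e^{2|\theta|W_i}\big]
\le C_0\tau^2\varphi^{-1}\mu_i(x).
\]
By \eqref{indep},
\[
\E_m[D(x)D(x')]=\prod_{i\text{ even}}\big(1+\Cov(D^{(i)}(x),D^{(i)}(x')\mid\F_m)\big),
\]
and we conclude by the Cauchy--Schwarz inequality.
\end{proof}

\end{document}
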